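# A Short Convergence Proof for Asynchronous Bisimulation Metric Computation

Claude

*Autonomous unpublished manuscript*

## 1 Fixed point computation

Let $\mathcal M=(S,A,P,R,\gamma)$ be a Markov decision process with finitely many states and actions. Taking action $a$ in state $s$ gives the reward $R_{sa}$ and the next-state distribution $P_{sa}$. For $d:S\times S\to\mathbb R_{\ge0}$, put

$$F(d)(s,t)=\max_{a\in A}\big(|R_{sa}-R_{ta}|+\gamma\,\mathcal T(d,P_{sa},P_{ta})\big),\tag{1}$$

where $\mathcal T(d,P,Q)$ is the infimum of the expectation of $d$ over all couplings of $P$ and $Q$. For a discount factor $0\le\gamma<1$, the map $F$ has a unique fixed point $d^*$, the *bisimulation metric* of Ferns et al. [2004]. This fact also follows from lemma 2 below.

Ruan et al. [2014, theorem 25] show that $d^*$ can be computed by storing distances between the blocks of a partition, and splitting and updating two blocks at each step. Their hypothesis is that every pair of states is updated infinitely often. They first prove convergence of an auxiliary iteration on states, following Comanici et al. [2012]. They then prove that transport over blocks has the same cost as transport over states, and finally identify the two iterations. See also Ruan et al. [2015] for refinement algorithms of this kind.

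We prove their theorem by comparing the stored distances directly with $d^*$. The only tool is one inequality between costs defined on two *arbitrary* partitions (lemma 2). Because the partitions can be exchanged, it bounds the error from both sides. For $\gamma<1$, convergence then follows in one paragraph, with a rate and from any starting point (theorem 5). Ruan et al. give no range for $\gamma$, so we also cover every $\gamma\ge0$, starting from zero, under their premise that $\sup_kF^k(0)$ is a finite fixed point (theorem 6).

## 2 Partitions and costs

We begin by letting $F$ act on distances between blocks. Throughout, $\gamma\ge0$, inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm.

**Definition 1.** A *table* on a partition $\Pi$ of $S$ is a function $d:\Pi\times\Pi\to\mathbb R_{\ge0}$. No metric axioms are required. We write $\hat d(s,t)=d(C,C')$, where $C$ and $C'$ are the blocks containing $s$ and $t$.

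A *coupling on $\Pi$* of two distributions $P,Q$ on $S$ is a distribution $\pi$ on $\Pi\times\Pi$ with marginals $C\mapsto P(C)$ and $C'\mapsto Q(C')$. Taking the infimum over these couplings, set

$$\mathcal T(d,P,Q)=\inf_\pi\sum_{C,C'\in\Pi}\pi(C,C')\,d(C,C').$$

Formula (1) now defines a function $F(d)$ on $S\times S$ for every table $d$. We regard a function on $S\times S$, such as $d^*$, as a table on the partition into singletons. For such tables, $\mathcal T$ and $F$ are as in section 1.

**Lemma 2 (Comparison).** Let $d$ and $e$ be tables on any two partitions of $S$, and let $\varepsilon\ge0$. Then

$$\hat d\le\hat e+\varepsilon\quad\Longrightarrow\quad F(d)\le F(e)+\gamma\varepsilon .$$

*Proof.* Fix $s,t,a$, and let $\pi$ be a coupling of $P=P_{sa}$ and $Q=P_{ta}$ on the partition of $e$. Draw $(C,C')$ from $\pi$, so that $P(C),Q(C')>0$ almost surely. Given these blocks, draw $X$ from $P(\cdot\mid C)$ and, independently, $Y$ from $Q(\cdot\mid C')$. By total probability, $X$ has law $P$ and $Y$ has law $Q$. The blocks containing $X$ and $Y$ in the partition of $d$ therefore give a coupling on that partition, and

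$$\mathcal T(d,P,Q)\le\mathbb E\,\hat d(X,Y)\le\mathbb E\,\hat e(X,Y)+\varepsilon=\sum_{C,C'}\pi(C,C')\,e(C,C')+\varepsilon .$$

Take the infimum over $\pi$, multiply by $\gamma$, add $|R_{sa}-R_{ta}|$, and maximize over $a$. ∎

When both partitions consist of singletons, the lemma gives $\|F(d)-F(e)\|\le\gamma\|d-e\|$. For $\gamma<1$, Banach's fixed point theorem thus yields the existence and uniqueness of $d^*$.

## 3 Asynchronous refinement

We now state the algorithm and prove that it converges. Any set of pairs of blocks may be selected at each step, since the proof does not depend on this choice.

**Definition 3.** Start with a table $d_0$ on a partition $\Pi_0$. Step $n\ge1$ has three parts.

(1) Select a set of ordered pairs of blocks of $\Pi_{n-1}$. Let $K_n\subseteq S\times S$ be the union of the products $C\times C'$ over the selected pairs $(C,C')$.

(2) Form $\Pi_n$ by splitting each block that occurs in a selected pair. Two states $s,t$ of such a block stay together exactly when

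$$R_{sa}=R_{ta}\quad\text{and}\quad P_{sa}(B)=P_{ta}(B)\qquad\text{for all }a\in A,\ B\in\Pi_{n-1}.$$

(3) Let $d_n$ be the table on $\Pi_n$ given by

$$\hat d_n(s,t)=\begin{cases}F(d_{n-1})(s,t),&(s,t)\in K_n,\\ \hat d_{n-1}(s,t),&(s,t)\notin K_n.\end{cases}$$

We say that the pairs in $K_n$ are *updated* at step $n$. By definition 1, the transport problems in this update are posed over the blocks of $\Pi_{n-1}$.

Part (3) does define a table. A product of two new blocks lies in a product of two old blocks. If that old pair was not selected, the value is an inherited constant. If it was selected, both old blocks were split, and $F(d_{n-1})(s,t)$ depends on $s$ and $t$ only through the quantities that part (2) makes constant on the new blocks.

The algorithm of Ruan et al. [2014, definition 22] is the case $\Pi_0=\{S\}$, $d_0=0$ in which each step selects all ordered pairs formed from two blocks $C^*,C^{**}$. Thus $K_n=(C^*\cup C^{**})\times(C^*\cup C^{**})$. We have made two small corrections. The factor $\gamma$, which appears in their $F$ but not in their printed block update, is restored. The two blocks are also allowed to coincide, as they must at the first step.

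**Definition 4.** A run is *fair* if each pair of states is updated infinitely often, that is, if $\bigcap_{n\ge1}\bigcup_{i\ge n}K_i=S\times S$. For a fair run, put $n_0=0$ and let $n_{k+1}$ be the least $n>n_k$ such that

$$K_{n_k+1}\cup\dots\cup K_n=S\times S .$$

These times exist because $S$ is finite.

**Theorem 5 (Convergence).** Let $0\le\gamma<1$. Every fair run, from any initial table, satisfies

$$\|\hat d_n-d^*\|\le\gamma^k\,\|\hat d_0-d^*\|\qquad\text{for all }k\ge0,\ n\ge n_k .$$

In particular, $\hat d_n\to d^*$.

*Proof.* Put $\varepsilon_n=\|\hat d_n-d^*\|$. Apply lemma 2 to $d_{n-1}$ and $d^*$, in both orders. Since $F(d^*)=d^*$, this gives

$$\|F(d_{n-1})-d^*\|\le\gamma\,\varepsilon_{n-1}.$$

So a pair updated at step $n$ has error at most $\gamma\varepsilon_{n-1}$, while every other pair keeps its error. Hence $\varepsilon_n$ is nonincreasing. At any time $n\ge n_{k+1}$, each pair was last updated at some step $m>n_k$, so its error is at most $\gamma\varepsilon_{m-1}\le\gamma\varepsilon_{n_k}$. Thus $\varepsilon_n\le\gamma\varepsilon_{n_k}$ for all $n\ge n_{k+1}$, and the bound follows. ∎

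This completes the proof for discounted processes. For $\gamma\ge1$ there may be no finite fixed point, as two absorbing states with different rewards show. Under the premise of Ruan et al., the case $\varepsilon=0$ of the same lemma is enough.

**Theorem 6 (Arbitrary $\gamma$).** Let $\gamma\ge0$, and suppose that $d^*=\sup_kF^k(0)$ is finite and satisfies $F(d^*)=d^*$. Every fair run with $d_0=0$ satisfies

$$F^k(0)\le\hat d_n\le d^*\qquad\text{for all }k\ge0,\ n\ge n_k .$$

In particular, $\lim_n\hat d_n=\sup_n\hat d_n=d^*$.

*Proof.* By lemma 2, $\hat d_{n-1}\le d^*$ implies $F(d_{n-1})\le d^*$, so every step preserves the upper bound. The lower bound is trivial for $k=0$. Assume it for $k$, and let $n\ge n_{k+1}$. Each pair $(s,t)$ was last updated at some step $m>n_k$. Since $\hat d_{m-1}\ge F^k(0)$, lemma 2 gives

$$\hat d_n(s,t)=F(d_{m-1})(s,t)\ge F^{k+1}(0)(s,t).$$

This proves the lower bound for $k+1$. ∎

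**Remark 7.** All three convergence theorems of Ruan et al. [2014] are special cases.

- Selecting the pairs formed from two blocks gives their main result, theorem 25.
- Selecting all pairs of blocks at every step gives their theorem 21 on synchronous partitions.
- Starting from the partition into singletons makes the sets $K_n$ arbitrary, and gives their theorem 9 on asynchronous iteration over states.

**Remark 8 (Earlier arguments).** Two ideas used above are known. Drawing a state conditionally on its block is the lifting of couplings in Ruan et al. [2014, lemma 19]. The "shadow" of a coupling in Eckstein and Nutz [2021] is a related construction. Waiting until every coordinate has been updated is the classical argument for asynchronous iterations [Chazan and Miranker, 1969; Baudet, 1978; Bertsekas, 1983]. Castro [2020] uses a contraction argument for sampled updates of bisimulation metrics in deterministic processes.

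The simplification comes from stating lemma 2 for two arbitrary partitions. The original proof of theorem 25 rests on seven lemmas (3, 4, 6, 7, 8, 19 and 24) and on theorem 9. The shortest alternative we can assemble from the literature still has four parts:

1. Block transport equals state transport. This takes one construction for each inequality, as in Ruan et al. [2014, lemma 19] or Terpin et al. [2024, lemma 6.1]. Ferns et al. [2004, lemma 3.1] give a dual version for pseudometric costs.
2. The block algorithm therefore agrees with an asynchronous iteration on states.
3. The map $F$ is a contraction.
4. Fair asynchronous iteration of a maximum-norm contraction converges.

Here a single chain of inequalities does the work of part 3 and of both directions of part 1. Part 2 is not needed, and part 4 is the short paragraph proving theorem 5. None of the results cited in this remark is assumed in our proofs.
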